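# When Is a Random Projection a Gaussian Sample?

Claude

*Autonomous unpublished manuscript*

## Abstract

Project $N$ points of equal length from $\mathbb R^D$ into $\mathbb R^d$ with a Gaussian matrix, and erase their labels. We find the total variation distance between the resulting scatter plot and a plot of $N$ independent Gaussian points, up to factors independent of $N$ and $D$. It is given by three explicit sums of inner products. The only assumption is a lower bound on the smallest eigenvalue of the Gram matrix, and any fixed amount of jitter supplies one. With labels, the two plots agree only if the squared cosines between distinct points sum to $o(1)$. Without labels, a sum of $o(N)$ can go unnoticed.

## 1 Introduction

Let $x_1,\dots,x_N\in\mathbb R^D$, $N\ge2$, be points of length $\sqrt D$. Let $\Theta$ be a $d\times D$ matrix of independent standard normals, and put
$$Y_i=\frac1{\sqrt D}\Theta x_i .$$
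Dasgupta, Hsu and Verma (2006) showed that if the data are not too eccentric, every ball receives about its Gaussian share of the $Y_i$. Their Figure 4 sets a projected simplex beside a true Gaussian sample and challenges the reader to tell them apart.

We take the challenge literally. The reader knows the $x_i$, sees the unordered set $\{Y_1,\dots,Y_N\}$, and may apply any test at all. *For which point sets must the reader fail?*

The law of $Y$ depends only on the Gram matrix $\Gamma_{ij}=\langle x_i,x_j\rangle/D$. Let $Y^\circ$ consist of $N$ independent draws from $N(0,I_d)$. The reader's best advantage is
$$\mathrm{TV}(\Gamma)=\sup_E\,|\mathbb P[Y\in E]-\mathbb P[Y^\circ\in E]|,$$
where $E$ ranges over Borel sets invariant under permutations of the $N$ points. Write $A=\Gamma-I$ and $r_i=\sum_jA_{ij}$, and define
$$\alpha=\frac1N\sum_ir_i,\qquad \beta=\frac1N\sum_{i,j}A_{ij}^2,\qquad \kappa=\frac1{N^{3/2}}\sum_ir_i^2 .\tag{1}$$
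Our result, stated precisely in Theorem 9, is that whenever $\Gamma\succeq\sigma^2I$,
$$\mathrm{TV}(\Gamma)\;\asymp\;\min\{1,\ |\alpha|+\beta+\kappa\},\tag{2}$$
with constants depending only on $d$ and $\sigma$. No upper bound on the eigenvalues or the individual correlations is assumed.

If the plot is *jittered*, by replacing $Y_i$ with $\sqrt{1-\sigma^2}\,Y_i+\sigma Z_i$ for independent standard normal $Z_i$ and fixed $0<\sigma<1$, then $A$ is multiplied by $1-\sigma^2$ and the assumption holds automatically. So (2) describes the jittered plot of every point set on the sphere.

### Implications

For fixed $d$ and $\sigma$, there are three different senses in which a projection can look Gaussian.

| What is Gaussian in the limit | Condition |
|---|---|
| The empirical distribution | $\beta=o(N)$ |
| The unlabeled plot, in total variation | $\beta=o(1)$ and $\alpha=o(1)$ |
| The labeled plot, in total variation | $\beta=o(1/N)$ |

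The first and last rows are known. The middle row is Corollary 10. It gives a strong form of the reduction to Gaussian data that motivated Dasgupta, Hsu and Verma. In that regime, *every* algorithm that ignores the order of its input behaves on the projected data as it does on a Gaussian sample, however closely it examines the points.

The lower bound in (2) uses only the sum and the sum of squares of one coordinate. So these two statistics are optimal up to a constant factor. A search over all $N!$ labelings, or for clumps, gaps and near-linear relations, cannot do substantially better.

Finally, every correlation matrix is a Gram matrix. Thus (2) also says exactly how close a shuffled Gaussian vector with unit variances is to an i.i.d. one.

### Previous work

The first row of the table goes back to Sudakov (1978) and Diaconis and Freedman (1984). Quantitative forms appear in Dasgupta, Hsu and Verma (2006), Meckes (2012), Bobkov, Chistyakov and Götze (2023) and Klartag (2026). These works compare the projected distribution with a Gaussian, and do not address the joint law of all $N$ points. The last row follows from Devroye, Mehrabian and Reddad (2018), who show that the labeled distance has order $\min\{1,\sqrt{dN\beta}\}$.

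The closest work on erased labels is that of Han and Niles-Weed (2024). They bound the $\chi^2$ divergence between a shuffled list of *independent*, non-identically distributed points and an i.i.d. sample. Extending Hannan and Robbins (1955), they also show that changing the law of one point moves the shuffled law by $O(N^{-1/2})$. Dependence hidden by a permutation has been studied for particular structures, such as matched pairs (Elimelech and Huleihel, 2023) and linear models (Gong, Wu and Xu, 2026). Here the correlation matrix is arbitrary, and the $\chi^2$ divergence need not be finite.

We use Slepian's interpolation and Doeblin's device of extracting a common component from several distributions. The idea of hiding a point among such components is familiar from shuffled differential privacy (Balle et al., 2019; Feldman, McMillan and Talwar, 2021). What is needed beyond this is to hide all $N^2$ pairs at once without losing the cancellations among them.

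## 2 Examples

In the first three subsections, $d$ is fixed.

### 2.1 The simplex and its neighbors

Let $X$ be uniform on $N=D+1$ points of length $\sqrt D$, with mean zero. Its covariance eigenvalues $\lambda_1,\dots,\lambda_D$ have average 1; suppose they are all at least $\sigma^2$. The regular simplex is the case $\lambda_j\equiv1$. Then the distance between the plot of $X$ and the plot of the regular simplex has order
$$\min\Big\{1,\ \frac1D\sum_j(\lambda_j-1)^2\Big\}.$$

To see this, scale both plots by $\sqrt{D/N}$ and translate each by an independent $N(0,I_d/N)$ vector. The centroid reveals the translation, so the distance is unchanged. The Gram matrix becomes $(D/N)\Gamma+\mathbf 1\mathbf 1^T/N$. It fixes $\mathbf 1$ and has remaining eigenvalues $\lambda_j$, so $\alpha=\kappa=0$ and $\beta=N^{-1}\sum_j(\lambda_j-1)^2$. For the simplex it is $I$. Now apply (2).

So the relevant measure of eccentricity is the variance of the spectrum. The largest eigenvalue can be as large as $o(\sqrt D)$ without being detected.

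### 2.2 Vertices of the cube

Pick $N\le D/4$ vertices of $\{\pm1\}^D$ at random and reveal them to the reader. With high probability, the smallest eigenvalue of $\Gamma$ is bounded below. Also
$$\mathbb E\beta=\frac{N-1}{D},\qquad \mathbb E\alpha^2\le\frac2D,\qquad \mathbb E\kappa\le\frac{\sqrt N}{D}.$$
The unlabeled plot therefore passes every test as long as $N=o(D)$. The labeled plot is exposed once $N\gg\sqrt D$.

### 2.3 A set for which the third term dominates

Let $N$ be large and even, and let $\epsilon_1,\dots,\epsilon_N$ be signs with sum zero. For $i\ne j$, take
$$A_{ij}=N^{-3/4}\epsilon_i\epsilon_j+\tfrac12N^{-7/8}(\epsilon_i+\epsilon_j).$$
A computation in the span of $\mathbf 1$ and $\epsilon$ gives $\Gamma\succeq I/4$. Here $|\alpha|=N^{-3/4}$ and $\beta\asymp N^{-1/2}$, while $\kappa\asymp N^{-1/4}$. The plot is betrayed by the dependence between its mean and its spread.

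### 2.4 Why the constants depend on $\sigma$ and $d$

Let $x_1,\dots,x_{N-1}$ be orthogonal, and let $x_N=-(x_1+\dots+x_{N-1})/\sqrt{N-1}$. Then $|\alpha|+\beta+\kappa\asymp N^{-1/2}$. Yet $\mathrm{TV}(\Gamma)=1$, because the plotted points satisfy an exact linear relation. So some assumption of nondegeneracy is necessary.

Next let $A_{12}=A_{21}=1/2$, with all other entries zero. Then $|\alpha|+\beta+\kappa\asymp1/N$. If $d$ is a large constant multiple of $\log N$, the test $\max_{i\ne j}\langle Y_i,Y_j\rangle>d/4$ succeeds with high probability. So the constant in the upper bound must grow exponentially in $d$, as ours does.

## 3 Proof

### 3.1 Preliminaries

We write $\|\cdot\|$ for Euclidean, Frobenius and Hilbert space norms, $\|\cdot\|_{op}$ for the operator norm, and $\|U\|_p=(\mathbb E\|U\|^p)^{1/p}$. The notation $\lesssim$ hides a factor $C^d$, where $C$ depends only on $\sigma$. Put
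$$s=\sigma/2\le\tfrac12,\qquad \theta=s^4/8,\qquad \tau=s^2/8,\qquad F=1+2\|A\| .$$

For the upper bound we may assume $\beta\le\eta$, where $\eta>0$ is a small constant depending only on $\sigma$. Then $F^2\le2+8\eta N$.

Call an $N\times N$ correlation matrix $\Lambda$ *admissible* if $\Lambda\succeq3s^2I$ and $\|\Lambda-I\|\le F$. Such a matrix has $\|\Lambda\|_{op}\le2F$. A Gaussian configuration with covariance $\Lambda\otimes I_d$ can be generated in stages:
$$W=V+sZ,\qquad Y=W+sZ'.$$
Here $V$ has covariance $(\Lambda-2s^2I)\otimes I_d$, the vectors $Z,Z'$ are standard normal, and the three are independent.

Fix a symmetric function $h$ of $N$ points with $|h|\le1$, and let $H(v)=\mathbb Eh(v+sZ+sZ')$. Write $\partial_i$ for the gradient in the $i$th point and $\partial_{il}$ for its $l$th component. For a constant-coefficient differential operator $P$, define
$$\langle P\rangle_\Lambda=P_y\,\mathbb Eh(y+Y)\big|_{y=0}=\mathbb E[PH(V)].$$
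The first expression makes sense for any positive definite $\Lambda$. By the heat equation,
$$\frac d{dt}\langle P\rangle_{\Lambda(t)}=\frac12\sum_{i,j}\Lambda_{ij}'(t)\,\langle\partial_i\cdot\partial_j\,P\rangle_{\Lambda(t)} .\tag{3}$$

### 3.2 Overview

We use the following form of the Brascamp–Lieb inequality.

**Theorem 1 (Chen, Dafnis and Paouris, 2015)** *Let $U_1,\dots,U_m$ be centered, jointly Gaussian vectors whose covariance matrix is at most $p$ times its block diagonal part. For nonnegative $f_i$,*
$$\mathbb E\prod_if_i(U_i)\le\prod_i\|f_i(U_i)\|_p .$$

We also use Nelson's (1973) hypercontractivity. If $U,U'$ are centered spherical Gaussians with correlation $\rho$ in each coordinate, then for $q\ge2$,
$$\|\mathbb E[f(U')\mid U]\|_q\le\|f(U')\|_{1+\rho^2(q-1)} .\tag{4}$$
If $f(U')$ has mean zero and $\rho^2(q-1)\le1$, the semigroup property and the Hermite expansion also give
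$$\|\mathbb E[f(U')\mid U]\|_q\le|\rho|\sqrt{q-1}\,\|f(U')\|_2 .\tag{5}$$
Both hold for Hilbert-valued $f$, as do the Efron–Stein inequality and the Gaussian Poincaré inequality $\mathrm{Var}f(U)\le\|\mathrm{Cov}\,U\|_{op}\,\mathbb E\|\nabla f(U)\|^2$.

The argument has five steps.

1. The lower bound comes from an explicit characteristic function.
2. For the upper bound, (3) reduces the problem to estimating $\sum A_{ij}\langle\partial_i\cdot\partial_j\rangle$.
3. A fraction of the points in each unit cell can be treated as i.i.d. By symmetry of $h$, a derivative at one point is spread over all of them, which gains a factor of about $N^{-1/2}$.
4. The part of $A$ with zero row sums leaves a centered quadratic form. It contributes $\beta$.
5. The row sums are handled by exchanging two points. They contribute $|\alpha|+\kappa$, and a further $\beta$.

### 3.3 The lower bound

**Lemma 2** *Let $y\sim N(0,\Gamma)$. Let $T$ be the total variation distance between the law of $(\sum y_i,\sum y_i^2)$ and its law when $\Gamma=I$. Then $T\ge c_0\min\{1,|\alpha|+\beta+\kappa\}$, for an absolute constant $c_0>0$.*

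*Proof.* Let $u=\mathbf 1/\sqrt N$. Since $\langle u,y\rangle\sim N(0,1+\alpha)$, we have $\min\{1,|\alpha|\}=O(T)$.

Define
$$\chi_\Gamma(t)=\mathbb E\exp\Big(\mathrm it\langle u,y\rangle+\frac{\mathrm i\|y\|^2}{4\sqrt N}\Big),$$
so that $|\chi_\Gamma-\chi_I|\le2T$. If $\lambda_j$ are the eigenvalues of $\Gamma$, then
$$|\chi_\Gamma(0)|=\prod_j\Big(1+\frac{\lambda_j^2}{4N}\Big)^{-1/4},\qquad \chi_\Gamma(1)=\chi_\Gamma(0)e^{-m_\Gamma/2},\qquad m_\Gamma=u^T\Gamma\Big(I-\frac{\mathrm i\Gamma}{2\sqrt N}\Big)^{-1}u .$$

Put $k=1/(4N+1)$ and $x=\lambda_j-1$. Then $|2kx|\le1/2$, so
$$e^{2kx}\le1+2kx+4k^2x^2\le1+2kx+kx^2/2.$$
Hence
$$\frac{1+\lambda_j^2/4N}{1+1/4N}=1+2kx+kx^2\ge e^{2kx}(1+kx^2/4).$$
Multiply over $j$, using $\sum x=0$ and $\sum x^2=N\beta$. This gives $|\chi_\Gamma(0)|\le|\chi_I(0)|(1+\beta/18)^{-1/4}$. As $|\chi_I(0)|\ge e^{-1/16}$, we get $\min\{1,\beta\}=O(T)$.

For $\kappa$, we may now assume that $T$ is small enough to force $|\alpha|\le1$, $\beta\le1/16$ and $|\chi_\Gamma(0)|\ge1/2$. Then $|e^{-m_\Gamma/2}-e^{-m_I/2}|=O(T)$. Both $m_\Gamma$ and $m_I$ have modulus at most 2, so $|m_\Gamma-m_I|=O(T)$.

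Let $\lambda$ be drawn from the spectral measure of $\Gamma$ at $u$. Then $\mathbb E(\lambda-1)=\alpha$ and $\mathbb E(\lambda-1)^2=\kappa\sqrt N$. Moreover,
$$\operatorname{Im}m_\Gamma=\frac{\mathbb EJ(\lambda)}{2\sqrt N},\qquad J(\lambda)=\frac{\lambda^2}{1+\lambda^2/4N}.$$
On the range $0\le\lambda\le1+\sqrt N/4$, which contains the spectrum, $\lambda^2/4N\le1/4$ and therefore $J''\ge1/4$. Also $|J'(1)|\le2$. Taylor's formula gives $\operatorname{Im}(m_\Gamma-m_I)\ge\kappa/16-|\alpha|$, so $\kappa=O(T)$. ∎

### 3.4 Hiding two points among their neighbors

Partition $\mathbb R^d$ into unit cubes, called *cells*, each identified with its center $c\in\mathbb Z^d$. Let $\varphi$ be the density of $N(0,s^2I_d)$, and let $q_c$ be the density of $N(c,\frac34s^2I_d)$. For $w$ in cell $c$,
$$\varphi(\cdot-w)\ge\pi_0\,q_c,\qquad \pi_0=\Big(\tfrac{\sqrt3}2e^{-1/2s^2}\Big)^d .$$

We may therefore generate $Y$ from $W$ using independent Bernoulli$(\pi_0)$ coins $\xi_i$. If $\xi_i=1$ and $W_i\in c$, draw $Y_i$ from $q_c$. Otherwise draw it from the normalized remainder. Put
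$$I_c=\{i:\xi_i=1,\ W_i\in c\},\qquad n_c=|I_c| .$$
Given $(W,\xi)$, the points indexed by $I_c$ are i.i.d.

Let $\mathcal H$ be the Hilbert space of mean-zero functions in $L^2(q_0)$. All multi-indices $a,a'$ below have order 1, 2 or 3. For $\delta$ in cell $0$, the function
$$f^a_\delta=\partial_\delta^a\varphi(\cdot-\delta)/q_0$$
lies in $\mathcal H$ and has norm $\lesssim1$. This holds because the variance of $q_0$ exceeds $s^2/2$. For $v\in\mathbb R^d$, set
$$G_c^a(v)=\mathbb E\big[\mathbb 1(v+sZ_1\in c)\,f^a_{v+sZ_1-c}\big]\in\mathcal H .$$
Applying $\partial_v^a$ to the density of $N(v,2s^2I_d)$ at $y$ then gives
$$\sum_cG^a_c(v)(y-c)\,q_c(y).\tag{6}$$

**Lemma 3** *Let $B$ be an $N\times N$ matrix with zero diagonal. For cells $e,c,e',c'$, define*
$$X_i=\pi_0^{-1}\mathbb 1(i\in I_e)\,G_c^a(V_i),\qquad X_j'=\pi_0^{-1}\mathbb 1(j\in I_{e'})\,G_{c'}^{a'}(V_j),\qquad Q=\sum_{i,j}B_{ij}X_i\otimes X_j' .$$
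*Then, for every value of $V$,*
$$\Big|\sum_{i,j}B_{ij}\,\partial_i^a\partial_j^{a'}H(V)\Big|\lesssim\sum_{e,c,e',c'}\mathbb E\bigg[\frac{\|Q\|}{\sqrt{(1+n_c)(1+n_{c'})}}\ \bigg|\ V\bigg].$$

*Proof.* Condition on $V$ throughout. Let $Y_{-ij}$ denote the points other than $Y_i,Y_j$. By (6),
$$\partial_i^a\partial_j^{a'}H(V)=\sum_{c,c'}\iint G_c^a(V_i)(y-c)\,G_{c'}^{a'}(V_j)(y'-c')\;\mathbb Eh(y,y',Y_{-ij})\;q_c(y)q_{c'}(y')\,dy\,dy'.$$
Inside the expectation, insert the factor
$$\sum_{e,e'}\pi_0^{-2}\,\mathbb 1(i\in I_e)\mathbb 1(j\in I_{e'}).$$
It has mean one and is independent of $Y_{-ij}$.

Now condition also on $(W,\xi)$, and fix $e,c,e',c'$. For $i\in I_e$ and $j\in I_{e'}$, the law of the *unordered* set $Y_{-ij}$ does not depend on $i,j$. It is the law of the whole configuration with one draw from $q_e$ and one from $q_{e'}$ omitted. Call this reduced configuration $Y^-$. Summing over $i,j$ with weights $B_{ij}$ gives
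$$\mathbb E\big[Q(y-c,y'-c')\,h(y,y',Y^-)\big],\qquad y\sim q_c,\quad y'\sim q_{c'} .$$
If there is no such pair $i\neq j$, then $Q=0$.

Suppose $c\ne c'$. The argument of $h$ contains $m\ge\max\{1,n_c-1\}$ i.i.d. draws from $q_c$, including $y$. It likewise contains $m'$ draws from $q_{c'}$, including $y'$. Since $h$ is symmetric, we can replace $Q$ by its average over all $mm'$ pairs of these draws. The terms are orthogonal, because $Q$ has mean zero in each variable. So the average has $L^2$ norm $\|Q\|/\sqrt{mm'}$.

If $c=c'$, there are $m\ge\max\{2,n_c\}$ draws. The average over distinct ordered pairs has $L^2$ norm at most $\sqrt2\|Q\|/\sqrt{m(m-1)}$. In both cases, Cauchy–Schwarz and $|h|\le1$ finish the proof. ∎

### 3.5 The number of neighbors

Let $\gamma_c=\mathbb P[W_i\in c]$, which does not depend on $i$ or $\Lambda$. It factors over coordinates, so $\sum_c\gamma_c^{\theta/2}\lesssim1$.

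**Lemma 4** *If $\eta$ is small enough and $\Lambda$ is admissible, then for each fixed $q\ge1$,*
$$\big\|(1+n_c)^{-1/2}\big\|_q\lesssim N^{-1/2}\gamma_c^{-(1+\theta)/2},$$
*with a constant that may also depend on $q$.*

*Proof.* The claim is trivial for $N<2/\eta$. Otherwise $F^2\le9\eta N$.

Split $\Lambda-s^2I=\Sigma_1+\Sigma_2$, where $\Sigma_2$ is the positive part of $\Lambda-2I$. Then $0\preceq\Sigma_1\preceq2I$ and $\|\Sigma_2\|_{op}\le\sqrt N$. Since $(\lambda-2)_+\le(\lambda-1)^2/4$, we also have $\operatorname{tr}\Sigma_2\le3\eta N$. Write $W=W^{(1)}+W^{(2)}$ accordingly, with independent summands.

We have $\mathbb E\|W^{(2)}\|^2\le dN/4$. By Gaussian concentration, $\|W^{(2)}\|^2\le dN$ except with probability $e^{-\sqrt N/8}$. Condition on such a value of $W^{(2)}$. At least $N/2$ indices then satisfy both
$$\|W_i^{(2)}\|\le2\sqrt d\qquad\text{and}\qquad(\Sigma_2)_{ii}\le12\eta .$$

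For these indices, the conditional probability that $W_i\in c$ is $\gtrsim\gamma_c^{1+\theta}$. Indeed, bounding the Gaussian densities on the cell shows that this probability is
$$\gtrsim\exp\Big(-\frac{(1+\theta/4)\|c\|^2}{2(1-s^2-12\eta)}\Big),\qquad\text{while}\qquad\gamma_c\lesssim\exp\Big(-\frac{(1-\theta/4)\|c\|^2}{2(1-s^2)}\Big),$$
and it suffices to take $\eta$ small compared with $\theta$.

On these indices, $\Sigma_1$ is at most 4 times its diagonal. Averaging over the coins and applying Theorem 1,
$$\mathbb E[e^{-n_c}\mid W^{(2)}]\le\prod_i\Big(1-\tfrac{\pi_0}2\,\mathbb P[W_i\in c\mid W^{(2)}]\Big)^{1/4}\le e^{-2m},$$
for a deterministic $m$ with $N\gamma_c^{1+\theta}\lesssim m\le N$. By Markov's inequality,
$$\mathbb E(1+n_c)^{-q/2}\le m^{-q/2}+e^{-m}+e^{-\sqrt N/8}\lesssim m^{-q/2}.\qquad∎$$

### 3.6 Three derivative estimates

The next lemma is proved in the appendix. It applies to any Hilbert-valued variables of the form $X_i=X(V_i,Z_i,\xi_i)$, with the same function $X$ for all $i$. Write $\bar X(v)=\mathbb E[X_i\mid V_i=v]$. Say that $X$ has *size* $w$ if some function $\psi$ satisfies
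$$\mathbb E[\|X_i\|^2\mid V]\le\psi(V_i)^2,\qquad\|\nabla\bar X\|\le\psi,\qquad\|\psi(V_i)\|_{2+4\tau}\le w .$$

**Lemma 5** *Let $\Lambda$ be admissible, let $X,X'$ have sizes $w,w'$, and put $p=1+\tau/2$.*

1. *For $i\ne j$, $\ \|X_i\otimes X_j'\|_p\le ww'$.*
2. *For $z\in\mathbb R^N$ with $z_i=0$, $\ \|X_i\otimes\sum_jz_jX_j'\|_p\lesssim ww'\big(|\sum_jz_j|+\sqrt F\|z\|\big)$.*
3. *For symmetric $B$ with zero diagonal and zero row sums, $\ \|\sum B_{ij}X_i\otimes X_j'\|_p\lesssim ww'F\|B\|$.*

**Corollary 6** *Let $\Lambda$ be admissible, and let $i,j,z,B$ be as in Lemma 5. Then:*

1. $|\langle\partial_i^a\partial_j^{a'}\rangle_\Lambda|\lesssim1/N$.
2. $|\langle\partial_i^a\sum_jz_j\partial_j^{a'}\rangle_\Lambda|\lesssim\big(|\sum_jz_j|+\sqrt F\|z\|\big)/N$. *The same holds with an extra factor $\partial_{kl}$, if $k\ne i$ and $z_k=0$.*
3. $\|\sum B_{ij}\partial_i^a\partial_j^{a'}H(V)\|_{1+\tau/4}\lesssim F\|B\|/N$.

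*Proof.* We first find the size of the variables in Lemma 3. Put
$$u_c(v)=\mathbb P[v+sZ_1\in c],\qquad g_c=u_c^{1-s^4/4}.$$
Clearly $\|G_c^a\|\lesssim u_c\le g_c$. Differentiating the Gaussian density and using Hölder's inequality,
$$\|\nabla G^a_c(v)\|+\|\nabla u_c(v)\|\lesssim\mathbb E\big[\mathbb 1(v+sZ_1\in c)\|Z_1\|\big]\lesssim g_c(v).$$
Since $\bar X=u_eG_c^a$, we may take $\psi=C^d\sqrt{g_e}\,g_c$.

The squared correlation of $V_i$ and $W_i$ is at most $1-s^2$. So (4) gives $\|u_c(V_i)\|_{2+s^2}\le\gamma_c^{1/(2-s^4)}$, and hence
$$\|g_c(V_i)\|_{2+s^2}\le\gamma_c^{1/2+\theta}.$$
Also $\|\sqrt{g_e(V_i)}\|_{10/s^2}\le(\mathbb Eu_e(V_i))^{s^2/10}\le\gamma_e^\theta$. By Hölder's inequality, $X$ has size
$$w\lesssim\gamma_e^\theta\,\gamma_c^{1/2+\theta}.$$

Now take the $L^{1+\tau/4}$ norm in Lemma 3. Use Jensen's inequality to remove the conditioning, and Hölder's inequality to separate $Q$ from the denominators. Apply Lemma 5 to $Q$ and Lemma 4 to the denominators. Each of the two pairs of cells contributes a factor
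$$\sum_{e,c}\gamma_e^\theta\gamma_c^{1/2+\theta}\cdot N^{-1/2}\gamma_c^{-(1+\theta)/2}\lesssim N^{-1/2}.$$
This proves the three bounds.

For the extra factor $\partial_{kl}$, freeze the $k$th argument of $h$ and apply Lemma 3 to the other $N-1$ points. This lowers each count by at most one. The resulting bound is uniform in the frozen argument, which we then integrate against a derivative of the $N(V_k,2s^2I_d)$ density. That derivative has $L^1$ norm $\lesssim1$. ∎

### 3.7 Interpolating from the identity

The matrices $\Gamma_t=I+tA$, $0\le t\le1$, are admissible. Put $m_{ij}=\langle\partial_i\cdot\partial_j\rangle_{\Gamma_t}$. By (3),
$$\mathbb Eh(Y)-\mathbb Eh(Y^\circ)=\frac12\int_0^1\sum_{i\ne j}A_{ij}m_{ij}\,dt.\tag{7}$$
If $N=2$, this is $\lesssim|\alpha|$ by Corollary 6(1). Assume $N\ge3$. For $i\ne j$, write
$$A_{ij}=B_{ij}+\zeta_i+\zeta_j,\qquad\zeta_i=\frac1{N-2}\Big(r_i-\frac{N\alpha}{2N-2}\Big),$$
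and set $B_{ii}=0$. Then $B$ has zero row sums, and $\sum_i\zeta_i=N\alpha/(2N-2)$. The two parts of $A$ are orthogonal, so $\|B\|\le\|A\|$.

**Claim 7** $\ |\sum B_{ij}m_{ij}|\lesssim\beta$.

*Proof.* The sum equals $\mathbb E\Psi(V)$, where $\Psi=\sum B_{ij}\,\partial_i\cdot\partial_jH$ does not depend on $t$. By Corollary 6(3),
$$\|\Psi(V)\|_{1+\tau/4}\lesssim F\|A\|/N .$$
If $\|A\|\ge1$, this is $\lesssim\beta$.

Suppose $\|A\|<1$, so that $F\le3$. At $t=0$ all the $m_{ij}$ are equal, so the sum vanishes. Its derivative in $t$ is $\mathbb E[\Psi(V)S_t]$, where $S_t$ is the derivative of the log density of $V$.

The variable $S_t$ is a centered Gaussian quadratic form. In standardized coordinates its matrix is $\frac12(\Sigma^{-1/2}A\Sigma^{-1/2})\otimes I_d$, where $\Sigma=\Gamma_t-2s^2I\succeq2s^2I$. So $\|S_t\|_q\lesssim\|A\|$ for each fixed $q$. By Hölder's inequality, the derivative is $\lesssim\|A\|^2/N=\beta$. ∎

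The rest of the integrand in (7) is $2\sum_i\zeta_iM_i$, where $M_i=\sum_{j\ne i}m_{ij}$. We show that $M_i$ varies little with $i$. Let $A_i$ be the $i$th row of $A$, and put $R_i=|r_i|+\sqrt F\|A_i\|$.

**Claim 8** *For all $i\ne k$, $\ |M_i-M_k|\lesssim(R_i+R_k)/\sqrt N$.*

*Proof.* Put $\partial_{\bullet l}=\sum_j\partial_{jl}$ and $P=\sum_l\partial_{il}(\partial_{\bullet l}-\partial_{il})$, so that $M_i=\langle P\rangle_{\Gamma_t}$. By symmetry of $h$, we have $M_k=\langle P\rangle_{\widetilde\Gamma}$, where $\widetilde\Gamma$ is $\Gamma_t$ with indices $i$ and $k$ exchanged.

Every $\Lambda$ on the segment from $\widetilde\Gamma$ to $\Gamma_t$ satisfies $\Lambda\succeq4s^2I$ and $\|\Lambda-I\|\le\|A\|$. By (3), the derivative of $\langle P\rangle$ along the segment is
$$\Big\langle(\partial_i-\partial_k)\cdot\Big(\sum_jz_j\partial_j\Big)P\Big\rangle_\Lambda ,$$
where $z_j=t(A_{ij}-A_{kj})$ for $j\notin\{i,k\}$, and $z_i=z_k=0$. Since $\sum_jz_j=t(r_i-r_k)$,
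$$\Big|\sum_jz_j\Big|+\sqrt F\|z\|\le R_i+R_k .$$
By Corollary 6(2), the terms coming from $\partial_{il}^2$ in $P$ are $\lesssim(R_i+R_k)/N$.

The other terms contain $\partial_{\bullet l}$, which translates the whole plot. Write $\Lambda=\Lambda_1+s^2\mathbf 1\mathbf 1^T/N$. For a standard normal $U\in\mathbb R^d$, define
$$h_l(y)=\mathbb E\big[U_l\,h(y_1+sU/\sqrt N,\dots,y_N+sU/\sqrt N)\big].$$
This function is symmetric and bounded by 1. By integration by parts in $U$, removing the factor $\partial_{\bullet l}$ amounts to replacing $(h,\Lambda)$ by $(h_l,\Lambda_1)$ and multiplying by $\sqrt N/s$.

The correlation matrix $\Lambda_1/(1-s^2/N)$ is at least $3s^2I$. Its distance from $I$ is at most $(\|A\|+s^2)/(1-s^2/N)\le F$, so it is admissible. Rescaling the argument of $h_l$ accordingly costs only a constant. Corollary 6(2) now bounds these terms by $\lesssim\sqrt N\cdot(R_i+R_k)/N$. ∎

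**Theorem 9** *Let $N\ge2$ and $d\ge1$. Let $\Gamma$ be any $N\times N$ correlation matrix, and define $\alpha,\beta,\kappa$ by (1). Then*
$$\mathrm{TV}(\Gamma)\ge c_0\min\{1,|\alpha|+\beta+\kappa\}$$
*for an absolute constant $c_0>0$. If $\Gamma\succeq\sigma^2I$, then also*
$$\mathrm{TV}(\Gamma)\le C^d\,(|\alpha|+\beta+\kappa),$$
*where $C$ depends only on $\sigma$.*

*Proof.* The lower bound is Lemma 2, applied to the first coordinates of the points.

For the upper bound, by (7) and Claim 7 it remains to estimate $\sum\zeta_iM_i$. Let bars denote averages over $i$. Corollary 6(1) gives $|\bar M|\lesssim1$, and Claim 8 gives
$$\|M-\bar M\mathbf 1\|\lesssim\frac{\|r\|+\sqrt F\|A\|}{\sqrt N}.$$
Also $|\sum\zeta_i|\le|\alpha|$ and $\|\zeta-\bar\zeta\mathbf 1\|\le3\|r\|/N$. Therefore
$$\Big|\sum_i\zeta_iM_i\Big|\lesssim|\alpha|+\frac{\|r\|^2+\|r\|\sqrt F\|A\|}{N^{3/2}}\lesssim|\alpha|+\kappa+\frac{F\|A\|^2}{N^{3/2}} .$$
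The last term is $\lesssim\beta$, because $F\lesssim\sqrt N$. ∎

**Corollary 10** *Fix $d$ and $\sigma$. Along any sequence of correlation matrices $\Gamma\succeq\sigma^2I$, we have $\mathrm{TV}(\Gamma)\to0$ if and only if $\alpha\to0$ and $\beta\to0$.*

*Proof.* We have
$$\|\Gamma\mathbf 1\|^2\le\|\Gamma\|_{op}\,\mathbf 1^T\Gamma\mathbf 1\le(1+\sqrt{N\beta})\,N(1+\alpha).$$
Since $\|r\|^2=\|\Gamma\mathbf 1\|^2-N-2N\alpha$, it follows that $\kappa\le(1+\alpha)\sqrt\beta+|\alpha|$. Apply Theorem 9. ∎

## 4 Appendix: proof of Lemma 5

Given $V$, variables with different indices are independent. We use this repeatedly.

**Part 1.** Conditioning on $V$ gives $\|X_i\otimes X_j'\|_p\le\|\psi(V_i)\psi'(V_j)\|_p$. By Cauchy–Schwarz this is at most $ww'$, since $2p\le2+4\tau$.

**Part 2.** Let $S=\sum z_jX_j'$. Then $\|\mathbb ES\|\le|\sum z_j|\,w'$. The expected conditional variance of $S$ given $V$ is at most $\|z\|^2w'^2$. By the Poincaré inequality, the variance of $\mathbb E[S\mid V]$ is at most $2F\|z\|^2w'^2$.

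Since $z_i=0$ and $1/p\ge1/2+1/(2+4\tau)$,
$$\|X_i\otimes S\|_p\le\|\psi(V_i)S\|_p\le w\|S\|_2 ,$$
which gives the claim.

**Part 3.** The row and column sums of $B$ vanish, so we may subtract the means of $X$ and $X'$. This at most doubles their sizes. Assume from now on that they are centered.

At most $F^2/\tau^2$ pairs $i\ne j$ have $|\Lambda_{ij}|>\tau$. By Part 1 and Cauchy–Schwarz, they contribute at most $ww'F\|B\|/\tau$. Set these entries of $B$ to zero; we will not need the row sums again. For each remaining pair, the correlation $\rho_{ij}$ of $V_i$ and $V_j$ satisfies
$$|\rho_{ij}|\le2|\Lambda_{ij}|\le2\tau .$$
We bound $Q=\sum B_{ij}X_i\otimes X_j'$ in $L^2$.

*The mean.* By (5) with $q=2$, we have $\|\mathbb EX_i\otimes X_j'\|\le|\rho_{ij}|ww'$. Hence $\|\mathbb EQ\|\le2ww'F\|B\|$.

*The variance.* Put $S_i=\sum_jB_{ij}X_j$ and $S_i'=\sum_jB_{ij}X_j'$. The terms of $Q$ involving index $i$ are $X_i\otimes S_i'+S_i\otimes X_i'$. Apply Efron–Stein to the pairs $(Z_i,\xi_i)$ given $V$. Apply the Poincaré inequality, followed by Jensen's, to $\mathbb E[Q\mid V]$. Together these give
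$$\mathrm{Var}\,Q\lesssim F\sum_i\mathbb E\big[\psi(V_i)^2\|S_i'\|^2+\psi'(V_i)^2\|S_i\|^2\big].\tag{8}$$
It therefore suffices to prove
$$\mathbb E\big[\psi(V_i)^2\|S_i'\|^2\big]\lesssim F\|B_i\|^2w^2w'^2,\tag{9}$$
where $B_i$ is the $i$th row of $B$. The other term in (8) is symmetric.

Condition on $V_i$. This can only decrease the covariance of the other $V_j$, so the argument of Part 2 gives
$$\mathrm{Var}(S_i'\mid V_i)\lesssim F\sum_jB_{ij}^2\,\mathbb E[\psi'(V_j)^2\mid V_i].$$
By Theorem 1 with exponent $1+2\tau$, we have $\mathbb E[\psi(V_i)^2\psi'(V_j)^2]\le w^2w'^2$ whenever $B_{ij}\ne0$. So the conditional variance contributes at most the right side of (9).

For the conditional mean, use (5) with $q=1+1/(4\tau^2)$:
$$\|\mathbb E[S_i'\mid V_i]\|_q\le\frac{w'}\tau\sum_j|B_{ij}||\Lambda_{ij}|\le\frac{w'}\tau\|B_i\|\sqrt{2F}.$$
The last step uses $\sum_j\Lambda_{ij}^2=(\Lambda^2)_{ii}\le\|\Lambda\|_{op}$. Since $\tau\le1/32$, we have $1/q+1/(2+4\tau)\le1/2$. Hölder's inequality then shows that the conditional mean also contributes at most the right side of (9).

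Summing (9) in (8) gives $\mathrm{Var}\,Q\lesssim F^2\|B\|^2w^2w'^2$. ∎
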